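# THE WORST SURROGATE DUALITY GAP FOR QUASICONVEX SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far upper semicontinuity can be weakened in the surrogate duality theorem of Kuroiwa, Lee and Suzuki. For each real-valued quasiconvex set function on a separable atomless finite measure space, we compute the supremum of the duality gap over all finite convex systems satisfying the Slater condition. For affine Slater systems, three constraints give the same supremum as any larger number, and two give at least half of it. The factor is sharp. We also disprove the conjecture that countable intersections of convex subfamilies are convex.

*2020 Mathematics Subject Classification.* 26B25, 46N10, 49N15.

*Key words and phrases.* Quasiconvex set function, surrogate duality, duality gap, level set.

## 1. Introduction

Quasiconvex optimization is governed by level sets, and surrogate duality is adapted to them. It replaces a system of inequalities by one nonnegative combination and leaves the objective unchanged, see [2, 3, 8]. On vector spaces, the standard strong duality theorems assume a constraint qualification and upper semicontinuity of the objective, see [8, 12].

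Morris [10] developed a notion of convexity for problems in which the unknown is a measurable set. Convex set functions were studied further in [1, 14], and quasiconvex ones in [6, 7]. In [5], Kuroiwa, Lee and Suzuki proved surrogate strong duality for a $w^*$-upper semicontinuous quasiconvex objective and finitely many convex constraints satisfying the Slater condition. Related duality theorems appear in [13].

The paper [5] also characterizes quasiconvexity by the convexity of strict level sets. It conjectures that countable intersections of convex subfamilies are convex, which would give the same characterization by non-strict level sets. We know of no earlier answer to this conjecture, and of no necessary condition on the objective in the duality theorem.

In this paper, we find the exact condition on the objective and measure the loss when it fails. Call a family of sets *full* if there is no set of positive measure on which all its members agree. For a real-valued quasiconvex function $F$ of measurable sets, let $a(F)$ be the level at which its strict level sets begin to have two members, and $b(F)$ the level at which they become full. We prove the following results on a separable atomless finite measure space.

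- The supremum of the gap over finite convex Slater systems is exactly $b(F)-a(F)$. Strong duality holds for all such systems if and only if $a(F)=b(F)$.
- For each $k\ge2$, this supremum is approached by systems of $k$ continuous constraints, even if the dual may use $k-1$ surrogate constraints simultaneously.
- Strong duality holds for all finite affine Slater systems if and only if each strict level set is full or closed. The worst gaps $\gamma_k$ over affine Slater systems of $k$ constraints satisfy $\gamma_2\le\gamma_3=\gamma_4=\cdots\le2\gamma_2$, and the constant $2$ cannot be reduced.

Section 2 contains the definitions and the results on level sets, including the answer to the conjecture. Section 3 treats convex constraints, and Section 4 treats affine constraints.

## 2. Preliminaries

Throughout, $(X,\mathcal A,m)$ is an atomless measure space with $0<m(X)<\infty$ and $L_1$ separable. Sets that differ by a null set are identified. All set functions are real-valued and defined on $\mathcal A$.

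Put $K=\{f\in L_\infty\mid 0\le f\le1\}$, and fix a dense sequence $\{u_n\}$ in the unit ball of $L_1$. The set $K$ is $w^*$-compact, and its $w^*$-topology is induced by the norm
$$\|f\|_w=\sum_n2^{-n}\left|\int fu_n\,dm\right|.$$
For $\mathcal C\subset\mathcal A$, we write $\operatorname{cl}\mathcal C\subset K$ for the $w^*$-closure of $\{\chi_\Omega\mid\Omega\in\mathcal C\}$.

A set function $\ell$ is *affine* if $\ell(\Omega)=\int_\Omega v\,dm+c$, with a density $v\in L_1$ and $c\in\mathbb R$. We then put $\ell(f)=\int fv\,dm+c$ for $f\in K$. For $Y\in\mathcal A$, let
$$d_Y(\Gamma,\Lambda)=m((\Gamma\triangle\Lambda)\cap Y),\qquad d=d_X.$$
The function $d_Y(\cdot,\Lambda)$ is affine with density $(1-2\chi_\Lambda)\chi_Y$, and its value at $f\in K$ is $\int_Y|f-\chi_\Lambda|\,dm$. In particular, the $w^*$-topology on $\mathcal A$ is that of the metric $d$. Openness, closedness and semicontinuity on $\mathcal A$ refer to this topology.

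We use Lyapunov's convexity theorem in the following form, obtained by applying it on $\{0<f<1\}$.

**Theorem 2.1.** [9] *For $f\in K$ and $v_1,\dots,v_n\in L_1$, there is $\Gamma\in\mathcal A$ such that $\{f=1\}\subset\Gamma\subset\{f>0\}$ and $\int_\Gamma v_i\,dm=\int fv_i\,dm$ for all $i$.*

A *Morris sequence* for $(\alpha,\Omega,\Lambda)\in[0,1]\times\mathcal A\times\mathcal A$ is a sequence $\{\Gamma_n\}$ satisfying
$$\Omega\cap\Lambda\subset\Gamma_n\subset\Omega\cup\Lambda,\qquad \chi_{\Gamma_n}\xrightarrow{w^*}(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda.$$
Such sequences exist by Theorem 2.1.

**Definition 2.2.** [5, 7, 10] A subfamily $\mathcal C$ is *convex* if every Morris sequence for $(\alpha,\Omega,\Lambda)$ with $\Omega,\Lambda\in\mathcal C$ is eventually in $\mathcal C$. A set function $F$ is *convex* if
$$\limsup_n F(\Gamma_n)\le(1-\alpha)F(\Omega)+\alpha F(\Lambda)$$
for every $(\alpha,\Omega,\Lambda)$ and every Morris sequence for it. It is *quasiconvex* if this holds with $\max\{F(\Omega),F(\Lambda)\}$ on the right.

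We write $L(F,<,\beta)=\{\Omega\mid F(\Omega)<\beta\}$, and define $L(F,\le,\beta)$ similarly. By [5, Theorem 2.6], $F$ is quasiconvex if and only if every $L(F,<,\beta)$ is convex. A $w^*$-continuous convex function on $K$ restricts to a continuous convex set function.

**Remark 2.3.** The definitions in [5] are phrased with subsequences. This is equivalent, since subsequences of Morris sequences are Morris sequences. Also, the inclusion $\Gamma_n\subset\Omega\cup\Lambda$ is not explicit in [5]. Omitting it makes convexity a stronger requirement. Our theorems and examples hold in that reading too, because the objectives and constraints we construct are quasiconvex or convex without this inclusion.

We record some direct consequences of the definitions. Part (iii) is standard, see [1, 14].

**Lemma 2.4.** *Let $\mathcal C$ be a convex subfamily.*

(i) *For $\Omega,\Lambda\in\mathcal C$, there is $r>0$ such that $\Omega\triangle E\in\mathcal C$ whenever $E\subset\Omega\triangle\Lambda$ and $m(E)<r$.*

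(ii) *Every convex set function on $\mathcal A$ is upper semicontinuous.*

(iii) *The set $\operatorname{cl}\mathcal C$ is convex.*

*Proof.* If $E_n\subset\Omega\triangle\Lambda$ and $m(E_n)\to0$, then $\{\Omega\triangle E_n\}$ is a Morris sequence for $(0,\Omega,\Lambda)$. This gives (i), and the choice $\Lambda=X\setminus\Omega$ gives (ii). For (iii), $\operatorname{cl}\mathcal C$ contains the segment $[\chi_\Omega,\chi_\Lambda]$ for all $\Omega,\Lambda\in\mathcal C$, and we pass to limits. ∎

**Definition 2.5.** For $\mathcal C\subset\mathcal A$, let $V(\mathcal C)$ be the essential union of the sets $\Omega\triangle\Lambda$ with $\Omega,\Lambda\in\mathcal C$. We call $\mathcal C$ *full* if $V(\mathcal C)=X$.

All members of $\mathcal C$ agree outside $V(\mathcal C)$. For each fixed $\Omega\in\mathcal C$, there are $\Lambda_1,\Lambda_2,\ldots\in\mathcal C$ with $V(\mathcal C)=\bigcup_j(\Omega\triangle\Lambda_j)$. A family with nonempty interior is full, because $X$ has finite partitions into sets of arbitrarily small measure.

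The next result will replace semicontinuity of the objective.

**Theorem 2.6.** *Let $\mathcal C$ be a convex subfamily and $H$ a convex set function. If $\Omega\in\mathcal C$ minimizes $H$ over $\mathcal C$, then $H(\Omega\triangle E)\ge H(\Omega)$ for all $E\subset V(\mathcal C)$.*

*Proof.* Suppose that $H(\Omega\triangle E)<H(\Omega)$. By Lemma 2.4 (ii), we may shrink $E$ so that $E\subset\bigcup_{j\le n}(\Omega\triangle\Lambda_j)$ for finitely many $\Lambda_j\in\mathcal C$. By Lemma 2.4 (i), $E$ has a partition $E_1,\dots,E_N$ with $\Omega\triangle E_i\in\mathcal C$ for all $i$.

Put $\Lambda=\Omega\triangle E$ and
$$\mathcal C'=\{\Gamma\in\mathcal C\mid\Omega\cap\Lambda\subset\Gamma\subset\Omega\cup\Lambda\}.$$
This family is convex and contains each $\Omega\triangle E_i$. Hence $\operatorname{cl}\mathcal C'$ contains
$$\frac1N\sum_{i=1}^N\chi_{\Omega\triangle E_i}=\Big(1-\frac1N\Big)\chi_\Omega+\frac1N\chi_\Lambda.$$
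A sequence $\{\Gamma_n\}\subset\mathcal C'$ converging to this function is a Morris sequence for $(1/N,\Omega,\Lambda)$. Thus $\limsup_n H(\Gamma_n)<H(\Omega)$, contrary to minimality. ∎

We now answer the conjecture in [5, Remark 2.7].

**Theorem 2.7.** *Let $\mathcal T\subset\mathcal A$ be nonempty and closed.*

(i) *There is a continuous convex set function $G_0\ge0$ whose zero set is $\mathcal T$. In particular, $\mathcal T=\bigcap_nL(G_0,<,1/n)$ is a countable intersection of open convex subfamilies.*

(ii) *If $\mathcal T$ is convex and $\Omega\in\mathcal T$, then $\mathcal T=\{\Theta\mid\Theta\triangle\Omega\subset V(\mathcal T)\}$.*

*Proof.* (i) Let $Q$ be the $w^*$-closed convex hull of $\operatorname{cl}\mathcal T$, and put
$$G_0(\Gamma)=\min_{f\in Q}\|\chi_\Gamma-f\|_w.$$
This function is continuous and convex, and it vanishes on $\mathcal T$. If $\Gamma\notin\mathcal T$, the affine function $d(\cdot,\Gamma)$ has a positive lower bound on $\mathcal T$, and hence on $Q$. Therefore $\chi_\Gamma\notin Q$ and $G_0(\Gamma)>0$.

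(ii) Let $\Theta\triangle\Omega\subset V(\mathcal T)$, and put $\Gamma_1=\Omega$. Among the $\Gamma\in\mathcal T$ with $\Gamma\triangle\Theta\subset\Gamma_n\triangle\Theta$, choose $\Gamma_{n+1}$ to minimize $d(\cdot,\Theta)$ within $1/n$. The sequence converges to some $\Gamma\in\mathcal T$. By construction, no $\Gamma'\in\mathcal T$ has $\Gamma'\triangle\Theta\subsetneq\Gamma\triangle\Theta$.

Suppose that $\Gamma\ne\Theta$. Since $\Gamma\triangle\Theta\subset V(\mathcal T)$, the set $(\Gamma\triangle\Theta)\cap(\Gamma\triangle\Lambda)$ is non-null for some $\Lambda\in\mathcal T$. For a small non-null subset $E$ of it, Lemma 2.4 (i) gives $\Gamma\triangle E\in\mathcal T$, a contradiction. Hence $\Theta\in\mathcal T$. The reverse inclusion is clear. ∎

**Corollary 2.8.** *Countable intersections of convex subfamilies need not be convex. Moreover, a continuous set function $F$ for which every $L(F,\le,\beta)$ is convex must be constant.*

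*Proof.* For the first assertion, apply Theorem 2.7 to $\{\emptyset,X\}$. For the second, let $\beta>\inf F$. The family $L(F,\le,\beta)$ is closed and convex, and it is full because it has nonempty interior. So it equals $\mathcal A$. ∎

## 3. Surrogate duality

Let $F$ be a quasiconvex set function, and $G=(G_1,\dots,G_k)$ a system of convex set functions. We study the problem
$$\text{minimize }F(\Omega)\quad\text{subject to }G(\Omega)\le0,$$
where vector inequalities are componentwise. We call $G$ a *Slater system* if some $\Omega$ satisfies $G_i(\Omega)<0$ for all $i$. The primal and dual values are
$$\mu=\inf\{F(\Omega)\mid G(\Omega)\le0\},\qquad \delta=\sup_{\lambda\in\mathbb R^k_+}\inf\{F(\Omega)\mid\lambda\cdot G(\Omega)\le0\}.$$
Always $\delta\le\mu$. The *gap* is $\mu-\delta$, and *strong duality* means that $\delta=\mu$ and the supremum is attained. The difference of two equal extended real numbers is taken to be zero.

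We call $G$ *critical for* $\mathcal C\subset\mathcal A$ if no member of $\mathcal C$ is feasible, but each surrogate constraint $\lambda\cdot G\le0$, $\lambda\in\mathbb R^k_+$, is satisfied by some member of $\mathcal C$. If strong duality fails, then $G$ is critical for $L(F,<,\mu)$. Conversely, if $G$ is critical for some $L(F,<,\beta)$, then $\delta\le\beta\le\mu$ and strong duality fails. No system is critical for a family with at most one member, as one sees by taking $\lambda$ to be a coordinate vector.

**Theorem 3.1.** *Let $F$ be quasiconvex and $G$ a convex Slater system. If $L(F,<,\mu)$ is full or has at most one member, then strong duality holds.*

*Proof.* We may assume that $\mathcal C=L(F,<,\mu)$ is full. We begin with the separation argument of [5]. Put $A=G(\mathcal C)+\mathbb R^k_+$. Morris sequences show that the closure of $A$ contains each segment with endpoints in $A$, so this closure is convex. It misses the open negative orthant, since no member of $\mathcal C$ is feasible. Hence there is $w\in\mathbb R^k_+\setminus\{0\}$ such that $H=w\cdot G$ is nonnegative on $\mathcal C$.

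If $H$ vanished at a member of $\mathcal C$, Theorem 2.6 would give $H\ge0$ on $\mathcal A$, contrary to the Slater condition. So $H>0$ on $\mathcal C$, and $G$ is not critical for $\mathcal C$. ∎

In particular, it suffices that $F$ be upper semicontinuous at a single $\Omega$ with $F(\Omega)<\mu$. Thus Theorem 3.1 contains [5, Theorem 3.1].

For the converse, we first observe that the Slater condition places no restriction on the behavior of a system on a family that is not full.

**Lemma 3.2.** *Let $\mathcal D\subset\mathcal A$ be nonempty and not full. By adding an affine function to each constraint, any system $G$ can be made a Slater system without changing its values on $\mathcal D$.*

*Proof.* Take $\Omega\in\mathcal D$ and $W=X\setminus V(\mathcal D)$. Replace $G_i$ by $G_i-Md_W(\cdot,\Omega)$. For large $M$, all these functions are negative at $\Omega\triangle W$. ∎

Define
$$a(F)=\inf\{\beta\mid L(F,<,\beta)\text{ has at least two members}\},$$
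$$b(F)=\inf\{\beta\mid L(F,<,\beta)\text{ is full}\}.$$
Then $-\infty\le a(F)\le b(F)\le\max\{F(\emptyset),F(X)\}$.

Our lower bound also applies to duals with several surrogate constraints, as considered in [4]. The number $k-1$ below is best possible, since $k$ surrogate constraints can reproduce the original system.

**Theorem 3.3.** *Let $F$ be quasiconvex, $a(F)<\beta_1<\beta_2<b(F)$, and $k\ge2$. There is a Slater system $G$ of $k$ continuous convex set functions such that $\mu\ge\beta_2$, while*
$$\inf\{F(\Gamma)\mid\lambda^j\cdot G(\Gamma)\le0,\ j=1,\dots,k-1\}<\beta_1$$
*for all $\lambda^1,\dots,\lambda^{k-1}\in\mathbb R^k_+$.*

*Proof.* Put $\mathcal C=L(F,<,\beta_1)$ and $\mathcal D=L(F,<,\beta_2)$. Then $\mathcal C\subset\mathcal D$, the family $\mathcal C$ has at least two members, and $\mathcal D$ is not full. Fix $\Omega\in\mathcal C$. By Lemma 2.4 (i), there are disjoint sets $E_1,\dots,E_k$ of a common measure $2\eta>0$ such that $\Omega\triangle E\in\mathcal C$ for every $E\subset\bigcup_iE_i$. Define
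$$\ell_i=d_{E_i}(\cdot,\Omega)-\frac1k\sum_{j=1}^kd_{E_j}(\cdot,\Omega),\qquad \Sigma=\Big\{z\in\mathbb R^k\ \Big|\ \sum_iz_i=0,\ \max_i|z_i|=\eta\Big\}.$$
Each $z\in\Sigma$ is a value of $\ell=(\ell_1,\dots,\ell_k)$ on $\mathcal C$: choose $E$ with $m(E\cap E_i)=\eta+z_i$.

Apply Theorem 2.7 (i) to the closed family $\ell^{-1}(\Sigma)$, and put
$$G_i=G_0+\ell_i,\qquad i=1,\dots,k.$$
This system has no feasible set. Indeed, if $G(\Gamma)\le0$, summation gives $G_0(\Gamma)=0$. Then $\ell(\Gamma)\in\Sigma$ and $\ell(\Gamma)\le0$, which is impossible. On the other hand, $G(\mathcal C)\supset\Sigma$.

Let $\lambda^1,\dots,\lambda^{k-1}$ be given. The hyperplane $\sum_i z_i=0$ has dimension $k-1$, so some $z\in\Sigma$ is orthogonal to $\lambda^1,\dots,\lambda^{k-2}$. After a change of sign, $\lambda^{k-1}\cdot z\le0$. Thus one member of $\mathcal C$ satisfies all $k-1$ surrogate constraints.

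Finally, apply Lemma 3.2 with $\mathcal D$. This preserves the last property, and no member of $\mathcal D$ becomes feasible. Hence $\mu\ge\beta_2$. ∎

The two bounds match.

**Theorem 3.4.** *Let $F$ be quasiconvex and $k\ge2$. The supremum of the gap over all Slater systems of $k$ convex set functions equals*
$$b(F)-a(F).$$
*Strong duality holds for all these systems if and only if $a(F)=b(F)$. Both statements remain true if only continuous constraints are allowed.*

*Proof.* Suppose that a Slater system has $\delta<\mu$. By Theorem 3.1, $L(F,<,\mu)$ is not full, so $\mu\le b(F)$. For each $\beta\in(\delta,\mu)$, the system is critical for $L(F,<,\beta)$. This family therefore has at least two members, and so $a(F)\le\delta$. This proves the upper bound. Theorem 3.3 gives the lower bound, and shows that strong duality can fail when $a(F)<b(F)$.

If $a(F)=b(F)$, then $L(F,<,\beta)$ has at most one member for $\beta\le a(F)$ and is full for $\beta>a(F)$. Thus Theorem 3.1 always applies. ∎

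**Example 3.5.** Let $X=(0,1)$ with Lebesgue measure.

(i) Put
$$F(\Omega)=\arctan\int_{X\setminus\Omega}\frac{dx}{x},\qquad\arctan\infty=\pi/2.$$
If the integrals for $\Omega$ and $\Lambda$ are finite, then $1/x$ is integrable off $\Omega\cap\Lambda$. The integrals along a Morris sequence then converge to the corresponding convex combination. Hence $F$ is quasiconvex.

For $\beta>0$, the family $L(F,<,\beta)$ contains $X$ and every $X\setminus E$ with $\int_Edx/x$ sufficiently small, so it is full. Thus $a(F)=b(F)=0$, and strong duality holds for every convex Slater system. Yet $F(\Omega\setminus(0,1/n))=\pi/2$, so $F$ is not upper semicontinuous at any $\Omega$ with $F(\Omega)<\pi/2$.

(ii) Put $F(\Omega)=\operatorname{ess\,sup}(X\setminus\Omega)$, with $F(X)=0$. For $0\le\beta\le1$, the family $L(F,\le,\beta)=\{\Omega\mid\Omega\supset(\beta,1)\}$ is closed and convex. So $F$ is lower semicontinuous and quasiconvex. Here $a(F)=0$ and $b(F)=1$. The worst gap is the whole oscillation of $F$.

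**Remark 3.6.** Theorem 3.1 has no direct analogue on vector spaces. On $\mathbb R^2$, let the objective be $0$ on $\{x>0\}\cup\{x=0,\ y>0\}$ and $1$ elsewhere. Its nonempty level sets are convex and have interior points. Nevertheless, the Slater system $x\le0$, $y\le0$ has gap $1$.

## 4. Surrogate duality with affine constraints

The constraints in Theorem 3.3 are nonlinear. We now consider affine systems $G=(G_1,\dots,G_k)$, with densities $g=(g_1,\dots,g_k)$. We first describe how such a system can be critical.

**Lemma 4.1.** *Let $G$ be affine, and let $\mathcal C$ be a nonempty convex subfamily with no feasible member. There is $w\in\mathbb R^k_+$ such that $w\cdot G\ge0$ on $\mathcal C$, the set $Y=\{w\cdot g\ne0\}\cap V(\mathcal C)$ has the following properties.*

(i) *If $w\cdot G(\Omega)=0$ for some $\Omega\in\mathcal C$, then $m(Y)>0$. Moreover, every $f\in K$ with $G(f)\le0$ and $f=\chi_\Omega$ off $V(\mathcal C)$ satisfies $f=\chi_\Omega$ on $Y$.*

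(ii) *If $G$ is critical for $\mathcal C$, then $m(Y)>0$, and there are $\Omega\in\mathcal C$ and $f\in\operatorname{cl}\mathcal C$ with $G(f)\le0$ and $f=\chi_\Omega$ on $Y\cup(X\setminus V(\mathcal C))$. In this case $\mathcal C$ is not closed.*

*Proof.* By Theorem 2.1, applied to $g_1,\dots,g_k,u_1,\dots,u_n$, each triple $(\alpha,\Omega,\Lambda)$ has a Morris sequence with
$$G(\Gamma_n)=(1-\alpha)G(\Omega)+\alpha G(\Lambda).$$
So $G(\mathcal C)$ is convex. If a nonempty polyhedron misses the relative interior of a nonempty convex set in $\mathbb R^k$, they are separated by a hyperplane that does not contain the latter set [11, Theorem 20.2]. Applying this to $-\mathbb R^k_+$ and $G(\mathcal C)$, we obtain $w\ge0$ such that $H=w\cdot G$ is nonnegative and not identically zero on $\mathcal C$.

(i) Theorem 2.6 gives $(1-2\chi_\Omega)\,w\cdot g\ge0$ on $V(\mathcal C)$. Hence
$$H(f)=\int_Y|w\cdot g|\,|f-\chi_\Omega|\,dm$$
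for each $f\in K$ equal to $\chi_\Omega$ off $V(\mathcal C)$. Both assertions follow.

(ii) Criticality gives $\Omega\in\mathcal C$ with $H(\Omega)=0$. The compact convex set $G(\operatorname{cl}\mathcal C)$ meets $-\mathbb R^k_+$, since otherwise strict separation would give $\lambda\ge0$ with $\lambda\cdot G>0$ on $\mathcal C$. Take $f\in\operatorname{cl}\mathcal C$ with $G(f)\le0$. It equals $\chi_\Omega$ off $V(\mathcal C)$, so (i) applies.

Finally, Theorem 2.1 gives a feasible $\Gamma$ with $\Gamma\triangle\Omega\subset V(\mathcal C)$. If $\mathcal C$ were closed, Theorem 2.7 (ii) would give $\Gamma\in\mathcal C$, a contradiction. ∎

For some systems, neither semicontinuity nor the Slater condition is needed.

**Corollary 4.2.** *Let $G$ be a feasible affine system such that, for each $w\in\mathbb R^k_+$, the function $w\cdot g$ is either zero a.e. or nonzero a.e. Then strong duality holds for every quasiconvex $F$. This applies, in particular, to integrable real analytic densities on a bounded connected open subset of $\mathbb R^n$ with Lebesgue measure.*

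*Proof.* Otherwise $G$ is critical for $\mathcal C=L(F,<,\mu)$. In Lemma 4.1 (ii), the hypothesis forces $Y=V(\mathcal C)$. Hence $f=\chi_\Omega$, and $\Omega\in\mathcal C$ is feasible, a contradiction. ∎

The following construction is a converse to Lemma 4.1.

**Lemma 4.3.** *Let $\mathcal C$ be convex, $\Omega\in\mathcal C$ and $f\in\operatorname{cl}\mathcal C$. Suppose that $f=\chi_\Omega$ on a set $Y$ with $m(Y\cap V(\mathcal C))>0$. Let $\ell_1,\dots,\ell_n$ be affine, with $\ell_i(f)\le0$. Then there is an affine system of $n+1$ constraints with feasible family*
$$\{\Gamma\mid d_Y(\Gamma,\Omega)=0,\ \ell_1(\Gamma)\le0,\dots,\ell_n(\Gamma)\le0\},$$
*each of whose surrogate constraints is satisfied by a member of $\mathcal C$.*

*Proof.* Choose $\Gamma_j\in\mathcal C$ with $\chi_{\Gamma_j}\xrightarrow{w^*}f$, and $\Lambda\in\mathcal C$ with $d_Y(\Lambda,\Omega)>0$. We may assume that $E_j=(\Gamma_j\triangle\Omega)\cap Y$ is non-null. Indeed, if it is null, then $(\Lambda\triangle\Omega)\cap Y\subset\Gamma_j\triangle\Lambda$. By Lemma 2.4 (i), we can then change $\Gamma_j$ on a non-null subset of $(\Lambda\triangle\Omega)\cap Y$ of measure less than $1/j$, and remain in $\mathcal C$.

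Passing to a subsequence, assume that $m(E_j)\le4^{-j}$ and $\ell_i(\Gamma_j)\le4^{-j}$ for all $i,j$. Put
$$R=\sum_{j=1}^\infty\frac{2^{-j}}{m(E_j)}\,d_{E_j}(\cdot,\Omega),\qquad P_0=d_Y(\cdot,\Omega),\qquad P_i=\ell_i-R\quad(1\le i\le n).$$
The series of densities converges in $L_1$, so $R$ is affine. Since $R$ vanishes wherever $P_0$ does, the system $P$ has the required feasible family.

If $\lambda_1=\dots=\lambda_n=0$, then $\lambda\cdot P(\Omega)=0$. Otherwise, since $R(\Gamma_j)\ge2^{-j}$,
$$\lambda\cdot P(\Gamma_j)\le4^{-j}\sum_{i=0}^n\lambda_i-2^{-j}\sum_{i=1}^n\lambda_i<0$$
for large $j$. ∎

**Theorem 4.4.** *For a quasiconvex set function $F$, the following are equivalent.*

(i) *Strong duality holds for every finite affine Slater system.*

(ii) *Strong duality holds for every affine Slater system of two constraints.*

(iii) *Each $L(F,<,\beta)$ is full or closed.*

*Proof.* Theorem 3.1 and Lemma 4.1 (ii) show that (iii) implies (i). Clearly (i) implies (ii).

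Suppose that $\mathcal C=L(F,<,\beta)$ is neither full nor closed. Let $\Theta\notin\mathcal C$ be a limit of members of $\mathcal C$. Since $\mathcal C$ has more than one member, $m(V(\mathcal C))>0$, and there is $\Omega\in\mathcal C$ with $d(\Omega,\Theta)<m(V(\mathcal C))$. Apply Lemma 4.3 with
$$f=\chi_\Theta,\qquad Y=X\setminus(\Omega\triangle\Theta),\qquad\ell_1=d(\cdot,\Theta).$$
We obtain two affine constraints with feasible family $\{\Theta\}$, and this system is critical for $\mathcal C$. By Lemma 3.2 it can be made a Slater system that is still critical for $\mathcal C$. So (ii) fails. ∎

Let $\gamma_k(F)$ be the supremum of the gap over all affine Slater systems of $k$ constraints. Clearly $\gamma_1(F)=0$. Repeating a constraint shows that $\gamma_k(F)$ is nondecreasing in $k$.

**Theorem 4.5.** *For every quasiconvex set function $F$ and every $k\ge3$,*
$$\gamma_k(F)=\gamma_3(F)\le2\gamma_2(F).$$

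*Proof.* Let $G$ be any affine Slater system with values $\delta<\mu$, and fix $\beta\in(\delta,\mu)$. It suffices to show that
$$\gamma_3(F)\ge\mu-\beta,\qquad\gamma_2(F)\ge(\mu-\beta)/2.$$

Put $\mathcal C=L(F,<,\beta)$ and $\mathcal D=L(F,<,\mu)$. By Theorem 3.1, $\mathcal D$ is not full. Each system constructed below will be made a Slater system by Lemma 3.2, without changing it on $\mathcal D$. Since $G$ is critical for $\mathcal C$, we can take $\Omega,Y,f$ from Lemma 4.1 (ii). Define
$$\Theta=\{f=1\},\qquad Z=\{f=0\}\cup\Theta,\qquad\mathcal J=\{\Gamma\mid d_Z(\Gamma,\Theta)=0\}.$$
Then $Y\subset Z$, and the affine function $d_Z(\cdot,\Theta)$ vanishes at $f$.

We claim that some affine $\ell$ satisfies $\ell(f)\le0$ and $\ell>0$ on the convex family $\mathcal B=\mathcal D\cap\mathcal J$. Note that $V(\mathcal B)\subset X\setminus Z$, and that $0<f<1$ on $X\setminus Z$. There are three cases.

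- If $\mathcal B$ is empty, take $\ell=0$.
- Suppose that $\Lambda\in\mathcal B$ and that $U=(X\setminus Z)\setminus V(\mathcal B)$ is non-null. Take $\ell=\int_U|f-\chi_\Lambda|\,dm-d_U(\cdot,\Lambda)$.
- Suppose that $\mathcal B\ne\emptyset$ and $V(\mathcal B)=X\setminus Z$. Apply Lemma 4.1 to $\mathcal B$, and take $\ell=w\cdot G$ with the resulting $w$. If $\ell$ vanished at some $\Lambda\in\mathcal B$, part (i) would give $f=\chi_\Lambda$ on a non-null subset of $X\setminus Z$, which is impossible.

This proves the claim.

Apply Lemma 4.3 to $\mathcal C,\Omega,f,Y$ and the two functions $d_Z(\cdot,\Theta)$ and $\ell$. No member of $\mathcal D$ is feasible for the resulting three constraints. The corresponding Slater system has primal value at least $\mu$ and dual value at most $\beta$. Thus $\gamma_3(F)\ge\mu-\beta$.

Now put $\beta'=(\beta+\mu)/2$ and $\mathcal C'=L(F,<,\beta')$. If $\mathcal C'\cap\mathcal J=\emptyset$, repeat the last construction using only $d_Z(\cdot,\Theta)$. This gives two constraints with primal value at least $\beta'$ and dual value at most $\beta$.

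Otherwise, take $\Omega'\in\mathcal C'\cap\mathcal J$. Then $f\in\operatorname{cl}\mathcal C'$, $f=\chi_{\Omega'}$ on $Z$, and $Z\cap V(\mathcal C')\supset Y$. Apply Lemma 4.3 to $\mathcal C',\Omega',f,Z$ and the single function $\ell$. This gives two constraints with primal value at least $\mu$ and dual value at most $\beta'$. In both cases, $\gamma_2(F)\ge(\mu-\beta)/2$. ∎

The next example shows that three constraints can be necessary, and that the factor $2$ is sharp on every space under consideration.

**Example 4.6.** Partition $X$ into non-null sets $W,Z,U$, and let $f_0=\chi_{W\cup Z}+\frac12\chi_U$. For $f\in K$, put
$$s(f)=\int_U\Big(f-\frac12\Big)dm,\qquad t(f)=\int_Z(1-f)\,dm,\qquad q(f)=2|s(f)|+\|f-f_0\|_w.$$
Define
$$\mathcal C=\{\Gamma\supset W\mid q(\chi_\Gamma)<\sqrt{t(\Gamma)}\},\qquad\mathcal D=\{\Gamma\supset W\mid s(\Gamma)+\sqrt{t(\Gamma)}>0\}.$$
Then $\mathcal C\subset\mathcal D$. Both families are convex, since $q-\sqrt t$ and $-s-\sqrt t$ are $w^*$-continuous and convex on $K$. Let $F$ be $0$ on $\mathcal C$, $1$ on $\mathcal D\setminus\mathcal C$, and $2$ elsewhere. Then $F$ is quasiconvex, and all gaps belong to $\{0,1,2\}$. We show that
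$$\gamma_3(F)=2,\qquad\gamma_2(F)=1.$$

For small $\tau>0$, the function $f_0-\tau\chi_Z$ satisfies $q<\sqrt t$. By Theorem 2.1 it lies in $\operatorname{cl}\mathcal C$, and hence so does $f_0$. Choose $\Omega\in\mathcal C$ with $m(\Omega\cap Z)>0$. Since $\mathcal C$ is relatively open in $\{\Gamma\mid\Gamma\supset W\}$, we have $V(\mathcal C)=X\setminus W$. Apply Lemma 4.3 with $f=f_0$, $Y=\Omega\cap Z$, $\ell_1=t$ and $\ell_2=s$. No member of $\mathcal D$ is feasible. Lemma 3.2, applied with $\mathcal D$, now gives $\gamma_3(F)=2$.

Suppose that an affine system $G=(G_1,G_2)$ has gap $2$. Then it is critical for $\mathcal C$, and no member of $\mathcal D$ is feasible. By Theorem 2.1,
$$\varphi\in K,\quad\varphi=1\text{ on }W,\quad G(\varphi)\le0\quad\Longrightarrow\quad s(\varphi)+\sqrt{t(\varphi)}\le0.\tag{$*$}$$
Take $w,\Omega,f$ from Lemma 4.1 (ii), and note that $w\ne0$. We have $2|s(f)|\le q(f)\le\sqrt{t(f)}$. Thus $(*)$ forces $t(f)=0$, and then $f=f_0$.

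Since $f_0=\chi_\Omega$ on $\{w\cdot g\ne0\}\setminus W$, the function $w\cdot g$ vanishes on $U$ and on $Z'=Z\setminus\Omega$. Also $m(Z')=t(\Omega)>0$. The vectors $\int_Ug\,dm$ and $\int_{Z'}g\,dm$ lie in the line $w^\perp\subset\mathbb R^2$. Hence
$$\sigma\int_Ug\,dm=\tau\int_{Z'}g\,dm$$
for some $(\sigma,\tau)\ne(0,0)$. After a change of sign, either $\tau>0$, or $\tau=0$ and $\sigma>0$. For small $\varepsilon>0$, the function $\varphi=f_0+\varepsilon(\sigma\chi_U-\tau\chi_{Z'})$ belongs to $K$, and
$$G(\varphi)=G(f_0)\le0,\qquad s(\varphi)+\sqrt{t(\varphi)}=\varepsilon\sigma m(U)+\sqrt{\varepsilon\tau m(Z')}>0.$$
This contradicts $(*)$. So $\gamma_2(F)\le1$, and equality follows from Theorem 4.5.

**Remark 4.7.** The worst affine gap can be zero while the worst convex gap is maximal. In Example 3.5 (ii), every $L(F,\le,\beta)$ is closed and convex. By Lemma 4.1 (ii), no affine system is critical for such a family, so $\delta\ge\beta$ whenever $\beta<\mu$. Thus $\gamma_k(F)=0$ for all $k$, although $b(F)-a(F)=1$. The nonlinear constraints in Theorem 3.3 therefore cannot be avoided.
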